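# SignSGD Without Diagonal Features: An Exact Functional Scaling Law for Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** SignSGD is known to beat SGD on hard power-law regression tasks in an SDE model with diagonal features. We remove both the diagonal assumption and the SDE. For Gaussian features with arbitrary covariance, we prove that the discrete algorithm follows an explicit functional scaling law (FSL) with vanishing relative error. At batch size two, no condition on the correlations is needed. At every other fixed batch size, the law holds in an explicit range of exponents and can fail outside it. The law has two opposite consequences: (i) SignSGD keeps its improved exponent on all hard tasks whenever the feature correlation matrix is well conditioned; (ii) strong correlations inflate the sign noise polynomially, producing a new phase boundary beyond which SGD has the better exponent.

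## 1 Introduction

Sign-based optimizers act on each coordinate separately, so their behavior depends on the basis in which the features are written. A theory meant to explain their success must therefore allow correlated features.

Wang et al. [1] recently showed that SignSGD turns the effective Hessian $H$ into $H^{1/2}$ and thereby improves data scaling on hard tasks. Their FSL holds up to constants, for an SDE model with diagonal $H$. Diagonality splits that SDE into scalar equations, and their experiments show the advantage weakening under rotation. This leaves open which features actually favor SignSGD.

We address this question for the algorithm itself by proving

$$
\mathbb E[\mathcal E(\theta_N)]=(1+o(1))\Big[S(t_N)+\sum_{k<N}K(t_N-t_k)\,\eta_k^2\Big],
$$

where $S$ and $K$ are explicit functions of an arbitrary covariance and target (Theorem 1). The law determines the data-scaling exponent and gives two results.

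- **Diagonality is unnecessary** (Section 4.2). A well-conditioned correlation matrix gives the diagonal exponent throughout the hard and super-hard regimes.
- **Correlations can reverse the comparison** (Section 4.3). For a family of covariances with the same spectral and source exponents, we find the exact boundary between SignSGD winning and losing.

**Related work.** The FSL framework is due to Li et al. [2], and the power-decay schedule is taken from [3]. The two matrices behind our $S$ and $K$ were identified by Xiao et al. [4], whose high-dimensional limit theorem requires eigenvalues bounded away from zero. Kim et al. [5] derive the same risk ODE for power-law random features by linearizing the drift and passing to continuous time. Paquette et al. [6] study sign-based preconditioning in matrix least squares. Our contribution is to prove that these matrices govern the true iteration, to relative accuracy, when the eigenvalues tend to zero and the horizon diverges.

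## 2 Preliminaries

**Notation.** Write $\langle t\rangle=1+t$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $B$, $\sigma$, and the constants and exponents in the hypotheses. For operators they refer to quadratic forms. The variable $Z$ is standard normal and $\chi_B$ is an independent chi variable with $B$ degrees of freedom.

### 2.1 Problem setup

The features $(\phi_j(x))_{j\le d}$, $d\le\infty$, are centered and jointly Gaussian with covariance $H$. Let $\mathcal H$ be their closed span in $L^2$, with norm $\|\cdot\|$. Put

$$a_j=\sqrt{H_{jj}}>0,\qquad u_j=\phi_j/a_j,\qquad \Gamma_{ij}=\langle u_i,u_j\rangle,$$

so that $\Gamma$ is the correlation matrix. Labels are $y=f^*(x)+\epsilon$, with $f^*\in\mathcal H$ and independent $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The model $f_\theta=\sum_j\theta_j\phi_j$ has excess risk $\mathcal E(\theta)=\frac12\|f_\theta-f^*\|^2$.

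One-pass SignSGD starts at $\theta_0=0$ and uses $B$ fresh samples per step:

$$
\theta_{k+1}=\theta_k-\eta_k\operatorname{sgn}\Big(\sum_{i=1}^B\big(f_{\theta_k}(x_{k,i})-y_{k,i}\big)\phi(x_{k,i})\Big),\qquad 0\le k<N .
$$

The batch size $B$ is fixed, and the data budget is $D=NB$.

**Assumption 1 (Normalization).** $\|\sum_jz_j\phi_j\|\le L$ for every finitely supported $z\in[-1,1]^d$.

For finite $d$ this only fixes the unit of the learning rate. For $d=\infty$ it makes every sign update converge in $\mathcal H$.

### 2.2 Two operators for SignSGD

The Hessian acts on $\mathcal H$ as $\mathsf H=\sum_j\phi_j\otimes\phi_j$. SignSGD is governed by two other operators, an **effective Hessian** and a **sign-noise covariance**:

$$
A=\sum_j a_j\,u_j\otimes u_j,\qquad G=\sum_{i,j}\tfrac2\pi\arcsin(\Gamma_{ij})\,\phi_i\otimes\phi_j .
$$

Define the signal profile, forgetting kernel and intrinsic time by

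$$
S(t)=\tfrac12\|e^{-tA}f^*\|^2,\qquad K(t)=\tfrac12\operatorname{tr}(e^{-2tA}G),\qquad t_k=c_B\sum_{j<k}\eta_j,
$$

where $c_B=\sqrt{2/\pi}\,\mathbb E[\chi_B]/\sigma$. Write $T=t_N$ and $\eta_{\max}=\max_k\eta_k$.

**Lemma 1 (Alignment).** Under Assumption 1, $\|A\|\lesssim1$ and $G\preceq\|A\|A$. If $\Gamma\asymp I$, then $G\asymp A^2\asymp\mathsf H$.

## 3 Functional scaling law for arbitrary covariance

> **Theorem 1 (Exact FSL).** Let Assumption 1 hold. Suppose that, for some $\alpha,\beta>0$ and $0<\nu<2$,
> $$S(t)\le L\langle t\rangle^{-\alpha},\qquad K(t)\le L\langle t\rangle^{-\nu}\qquad(t\ge0),$$
> and that the schedule satisfies
> $$\eta_{\max}\,T^{(1-\nu)_+}\le L\,T^{-\beta}.\tag{1}$$
> Assume one of the following:
>
> **(a)** $B=2$;
>
> **(b)** $B$ is arbitrary, and $G\preceq LA^{2\omega}$ for some $\omega\in[\frac12,1]$ with $\alpha,\beta>1-\omega$ and $\alpha,\nu<2\omega$.
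>
> Put $U=T^{-\alpha}+\sum_{k<N}\langle T-t_k\rangle^{-\nu}\eta_k^2$. There are constants $\delta>0$ and $T_0$ such that, for $T\ge T_0$,
> $$\Big|\mathbb E[\mathcal E(\theta_N)]-S(T)-\sum_{k<N}K(T-t_k)\eta_k^2\Big|\lesssim T^{-\delta}\big(U+\eta_{\max}T^{1-\nu}\big).\tag{2}$$
> All constants depend only on $B,\sigma,L$ and the exponents.

The proof is in Appendix B. Condition (1) says that the accumulated noise stays polynomially small.

**Relative accuracy.** Schedules of a fixed shape, such as constant, cosine, WSD or power decay, satisfy $\sum_k\eta_k^2\gtrsim\eta_{\max}T$. For them $\eta_{\max}T^{1-\nu}\lesssim U$. If $S$ and $K$ are two-sided power laws, (2) then gives the risk up to a factor $1+O(T^{-\delta})$.

**Range of validity.** By Lemma 1, every covariance admits $\omega=\frac12$. The theorem therefore includes these cases.

| Batch size | Correlations | Further conditions on exponents |
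|---|---|---|
| $B=2$ | arbitrary | none |
| any fixed $B$ | arbitrary | $\frac12<\alpha<1,\ \nu<1,\ \beta>\frac12$ |
| any fixed $B$ | $\Gamma\asymp I$ | $\alpha<2$ |

The threshold in the last row cannot be raised.

**Proposition 2 (Failure beyond the threshold).** For every $B\ne2$ and $\alpha>2$, the uniform estimate (2) is false, even for two features with correlation $\frac12$.

The proof is in Appendix D.

## 4 For which features does SignSGD outperform SGD?

### 4.1 Data efficiency

Call a schedule *admissible* if it satisfies (1) and $T\ge T_0$, for constants $L,\beta$ and a sufficiently large $T_0$, all independent of $D$.

**Theorem 3 (Data scaling).** Let Assumption 1 hold, with $S(t)\asymp\langle t\rangle^{-\alpha}$, $K(t)\asymp\langle t\rangle^{-\nu}$, $\alpha>0$ and $0<\nu<2$. Suppose either that $B=2$, or that $G\lesssim A^2$ and $\alpha<2$. Set

$$\gamma_{\rm sgn}=\min\Big\{\alpha,\ \frac{\alpha}{\alpha+2-\nu}\Big\}.$$

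- Every admissible schedule has $\mathbb E[\mathcal E(\theta_N)]\gtrsim D^{-\gamma_{\rm sgn}}$.
- If $\alpha+1>\nu$, a power-decay schedule attains $D^{-\gamma_{\rm sgn}}$. Otherwise one attains $D^{-\gamma_{\rm sgn}+c}$ for any fixed $c>0$.

To compare with SGD, we impose the conditions of [1] in the eigenbasis, which need not be the coordinate basis.

**Assumption 2 (Power laws).** The eigenpairs $(\lambda_j,v_j)$ of $\mathsf H$ satisfy $\lambda_j\asymp j^{-q}$ and $\langle f^*,v_j\rangle^2\asymp j^{-(1+sq)}$, with $q>1$ and $s>0$.

SGD is equivariant under rotations. Its optimal exponent with bounded learning rates is therefore $\gamma_{\rm sgd}=\min\{s,\frac{sq}{sq+1}\}$ in every basis ([3]; [1, Section 4.1]). Tasks with $s<1-1/q$ are called hard.

### 4.2 Well-conditioned correlations

**Theorem 4 (The advantage without diagonality).** Let Assumption 2 hold with $s<1$, and let $\Gamma\asymp I$. For every fixed $B$, Theorems 1 and 3 apply with $\alpha=2s$ and $\nu=2-2/q$. Hence

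$$\gamma_{\rm sgn}=\min\Big\{2s,\ \frac{sq}{sq+1}\Big\}.$$

In particular, $\gamma_{\rm sgn}>\gamma_{\rm sgd}$ on every hard task. For $s>\frac12-\frac1q$, the last iterate attains the minimax rate $D^{-sq/(sq+1)}$ with no logarithmic loss.

The hypothesis allows $\Gamma_{ij}=0.99^{|i-j|}$. It also allows an arbitrary rotation inside each dyadic band of the diagonal model, so an eigenvector may be spread over a whole band.

### 4.3 Strong correlations

Fix $q>2$ and $0<\psi<q/2-1$. For $n=2,4,8,\dots$, take a block of $n$ features that share a common component:

$$\phi_{n,j}=n^{-q/2}\big(Z_{n,j}+n^{\psi}Z_{n,0}\big),\qquad 1\le j\le n.\tag{3}$$

All the $Z_{n,j}$ are independent standard normals. The spectrum satisfies $\lambda_j\asymp j^{-q}$ for every such $\psi$.

**Theorem 5 (A new phase boundary).** For the features (3), any target satisfying Assumption 2, and $B=2$,

$$\gamma_{\rm sgn}=\frac{sq}{\psi+\max\{q/2,\ sq+1\}}.$$

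Thus $\gamma_{\rm sgn}>\gamma_{\rm sgd}$ if $s<1-\frac{1+\psi}{q}$, and $\gamma_{\rm sgn}<\gamma_{\rm sgd}$ if $s>1-\frac{1+\psi}{q}$.

In the diagonal model the two optimizers tie on easy tasks. Here SignSGD loses on every easy task and on some hard ones. It still wins on the hardest tasks, although the correlations within a block tend to one. Theorems 3–5 are proved in Appendix C.

## 5 Why do correlations matter?

**Inflated sign noise.** Take two features with correlation $1-\varepsilon$. After normalization, their difference has variance of order $\varepsilon$, but their signs disagree with probability of order $\sqrt\varepsilon$. The sign operator thus injects $\varepsilon^{-1/2}$ times more noise in this direction than a linear preconditioner would. In (3) this factor is $n^\psi$.

**Leakage between modes.** The mean update is $c_BAe$ plus a cubic remainder, where $e=f_\theta-f^*$. For correlated features, the remainder moves error from fast modes into slow modes, which retain it. At $B=2$ the remainder only changes the speed of the clock, so nothing leaks.

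**Cancellation of the leakage.** For other $B$, bounding the remainder by its norm is not enough, because fluctuations during training can be polynomially larger than the final risk. The remainder is odd in $e$, so these fluctuations largely cancel over time. We capture the cancellation with an odd polynomial corrector of high degree. This is a version of the perturbed test function method [7], with norms designed to work without a spectral gap.

## 6 Concluding remarks

For correlated features, the scaling of SignSGD is set by the pair $(A,G)$. The square-root law of [1] is the case $A^2\asymp G\asymp\mathsf H$, which holds well beyond diagonal features.

Our results assume Gaussian features, constant label noise and a fixed batch size. They do not determine the critical batch size. We also do not know whether the conditions $\alpha,\beta>1-\omega$ in case (b) are necessary.

---

# Appendix

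## A One step of SignSGD

Write $e_k=f_{\theta_k}-f^*$ and $e_{k+1}=e_k-\eta_k\zeta_k$. Let $\mathbb E_k$ condition on the first $k$ batches, and let $\mathbb E_x$ average over one fresh input. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Define the random element

$$\zeta=\sum_j\operatorname{sgn}(\phi_j(x))\,\phi_j\in\mathcal H .$$

Then $\|\zeta\|\le L$ and $\mathbb E_x[\zeta\,v(x)]=\sqrt{2/\pi}\,Av$ for $v\in\mathcal H$. Sheppard's arcsine formula gives $\mathbb E_x[\zeta\otimes\zeta]=G$.

**Proof of Lemma 1.** The identity for $Av$ gives $\|A\|\le\sqrt{\pi/2}\,L$.

Let $Q=\frac2\pi\arcsin\Gamma$, taken entrywise. The series of $\frac2\pi\arcsin$ has nonnegative coefficients summing to one. Hence $Q\succeq\frac2\pi\Gamma$, and $Q$ is the Schur product of $\Gamma$ with a correlation matrix. Such a product does not increase the operator norm.

The matrix $(\sqrt{a_ia_j}\,\Gamma_{ij})$ has norm $\|A\|$, so $(\sqrt{a_ia_j}\,Q_{ij})$ has norm at most $\|A\|$. Testing it on the vector $(\sqrt{a_j}\langle u_j,v\rangle)_j$ gives $G\preceq\|A\|A$.

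With $\Phi z=\sum_jz_j\phi_j$, we have $\mathsf H=\Phi\Phi^*$, $A^2=\Phi\Gamma\Phi^*$ and $G=\Phi Q\Phi^*$. If $\Gamma\asymp I$, then $Q\asymp I$, which proves the last claim. ∎

**Lemma A.1 (Exact law of an update).** Given $e_k=e$, the update $\zeta_k$ has the law of $\zeta$ reweighted by the density

$$
\Lambda_e=\Big(\frac\sigma\tau\Big)^{B-1}\Psi\Big(\frac{e(x)}\sigma\Big),\qquad \tau=\sqrt{\sigma^2+\|e\|^2},\qquad \Psi(y)=\frac{\mathbb E(y+Z)_+^{B-1}}{\mathbb EZ_+^{B-1}},
$$

where $z_+^0=\mathbf 1\{z>0\}$.

*Proof.* The residual $r=e(x)-\epsilon$ is $\mathcal N(0,\tau^2)$. Write $\phi(x)=(r/\tau)w+\phi^\perp$, with $w$ deterministic and $\phi^\perp$ Gaussian and independent of $r$.

Conditioning on the residuals shows that $\sum_ir_i\phi(x_i)/(\sum_ir_i^2)^{1/2}$ has the law of $\chi_Bw+\phi^\perp$. The density of $\chi_B$ relative to $Z$ is $z_+^{B-1}/\mathbb EZ_+^{B-1}$. So the normalized gradient has the law of $\phi(x)$ reweighted by this function of $r/\tau$. Integrating out $\epsilon$ gives $\Lambda_e$. ∎

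**Expansion of the density.** The function $\Psi$ is smooth with polynomially bounded derivatives. Let $\ell_i(e)$ be the degree-$i$ Taylor term of $\Lambda_e$ in $e$, and put $\Lambda_e^J=1+\sum_{i=1}^J\ell_i(e)$. For fixed $p,i,J$ and all $e$,

$$
\|\Lambda_e\|_p\lesssim1,\qquad \|\ell_i(e)\|_p\lesssim\|e\|^i,\qquad \|\Lambda_e-\Lambda^J_e\|_p\lesssim\|e\|^{J+1}.\tag{4}
$$

The first bound is Jensen's inequality. The last is Taylor's theorem for $\|e\|\le1$, and follows from the first two otherwise.

Since $\mathbb E_x\Lambda_e=1$, every $\ell_i$ has mean zero. Under $\phi(x)\mapsto-\phi(x)$, the term $\ell_i$ has parity $(-1)^i$ and $\zeta$ is odd.

**Mean update.** Let $m(e)=\mathbb E_x[\zeta\Lambda_e]$. This map is Lipschitz on bounded sets. Since $\Psi'(0)=\mathbb E\chi_B$ and $\mathbb E_x[\zeta\ell_2]=0$,

$$m(e)=c_BAe+b(e),\qquad b(e)=\mathbb E_x[\zeta(\Lambda_e-\Lambda_e^2)].\tag{5}$$

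Here $\Lambda_e^2$ is the truncation at $J=2$. The proof of Lemma A.1 also gives

$$m(e)=\sum_j\mu\big(\langle u_j,e\rangle/\tau\big)\phi_j,\qquad \mu(z)=\mathbb E\operatorname{sgn}\big(z\chi_B+\sqrt{1-z^2}\,Z\big).\tag{6}$$

For $z\ge0$, $\mu(z)=\mathbb P\big(|Z|/\sqrt{Z^2+\chi_B^2}\le z\big)$. Therefore $\mu'(z)=\sigma c_B(1-z^2)^{B/2-1}$; an equivalent formula for diagonal features appears in the appendix of [1]. For $B=2$ we get $\mu(z)=z$, and so

$$m(e)=Ae/\tau.\tag{7}$$

## B The FSL for arbitrary covariance (Proof of Theorem 1)

### B.1 Conventions and noise estimates

Take $T$ large. Write $X\lessapprox Y$ if $X\le C_cT^cY$ for every $c>0$. An event is *overwhelming* if it fails with probability $O(T^{-p})$ for every $p$. Since $\|e_k\|\lesssim T$ always and $U\ge T^{-\alpha}$, such failures are negligible in all expectations below.

Put

$$h_k=c_B\eta_k,\qquad \Pi_{n,k}=\prod_{k\le j<n}(I-h_jA),\qquad \xi_k=\zeta_k-m(e_k).$$

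Suppose $Y\ge0$, $\mathbb EY\le y$ and $Y\le T^Cy$. Hölder's inequality gives

$$\mathbb E[Y|g|]\le T^{C/p}\,y\,\|g\|_p\qquad\text{for every }p\ge1.\tag{8}$$

Consequently, let $M$ be deterministic with $\|M\|\le1$ and $\operatorname{tr}(MGM^*)\lesssim\langle t\rangle^{-\nu}$ for some $t\le T$. Then (4) and (8) give

$$\big|\mathbb E_k\|M\zeta_k\|^2-\operatorname{tr}(MGM^*)\big|\lessapprox\min\{1,\|e_k\|\}\,\langle t\rangle^{-\nu}.\tag{9}$$

We use the Rosenthal–Burkholder inequality in Hilbert space [8]. For martingale differences $d_k$ and $p\ge2$,

$$\Big\|\max_n\big\|\textstyle\sum_{k<n}d_k\big\|\Big\|_p\le C_p\Big(\big\|(\textstyle\sum_k\mathbb E_k\|d_k\|^2)^{1/2}\big\|_p+\big\|\max_k\|d_k\|\big\|_p\Big).$$

By (1), $\sum_{k<n}\eta_k^2\langle t_n-t_k\rangle^{-\nu}\lessapprox T^{-\beta}$. So if $\|d_k\|\lesssim\eta_k$ and $\mathbb E_k\|d_k\|^2\lessapprox\eta_k^2\langle t_n-t_k\rangle^{-\nu}$, then

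$$\big\|\textstyle\sum_{k<n}d_k\big\|_p\lessapprox T^{-\beta/2}\qquad\text{for every }p.\tag{10}$$

The resulting overwhelming bounds hold simultaneously for all $n$. Indeed, the processes we bound are $O(T)$-Lipschitz in $t_n$, so a union bound over polynomially many indices suffices.

The main work is the following statement.

**Proposition B.1.** In cases (a) and (b), there is $\kappa>0$ such that, with overwhelming probability,

$$\|e_k\|\lesssim\langle t_k\rangle^{-\kappa}\qquad\text{for all }k\le N.\tag{11}$$

Moreover, for some $c>0$,

$$\mathbb E\|e_N\|^2=\|\Pi_{N,0}f^*\|^2+\sum_{k<N}\eta_k^2\,\mathbb E\|\Pi_{N,k+1}\xi_k\|^2+O(T^{-c}U).\tag{12}$$

### B.2 Case (a): a random clock

By (7), $e_{k+1}=(I-h_kw_kA)e_k-\eta_k\xi_k$, where $w_k=\sigma/\sqrt{\sigma^2+\|e_k\|^2}$.

Let $w_*$ be the value of $w_k$ when $\|e_k\|=\|e_0\|+1$. Given deterministic floors $\underline w_k\in[w_*,1]$, define $\tilde e_k$ by the same recursion and the same $\xi_k$, with $w_k$ replaced by $\max\{w_k,\underline w_k\}$. Put $\underline\Pi_{n,k}=\prod_{k\le j<n}(I-h_j\underline w_jA)$.

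**Proof of (11).** Take $\underline w_k=w_*$ and fix $n$. The process $X_k=\underline\Pi_{n,k}\tilde e_k$ satisfies $X_{k+1}=X_k'+d_k$. Here $X'_k$ is known at time $k$, $\|X_k'\|\le\|X_k\|$, and $d_k=-\eta_k\underline\Pi_{n,k+1}\xi_k$.

We dominate $X_k$ by a martingale $Y_k$ in $\mathcal H\oplus\mathbb R$, in the spirit of [9]. Set $Y_0=(X_0,0)$. Given $\|Y_k\|\ge\|X_k\|$, choose $y_k\ge0$ with $\|(X'_k,y_k)\|=\|Y_k\|$. Let $O_k$ be the reflection, or the identity, sending $(X'_k,y_k)$ to $Y_k$. Set $Y_{k+1}=Y_k+O_k(d_k,0)$. Then $\|Y_{k+1}\|=\|(X_{k+1},y_k)\|\ge\|X_{k+1}\|$.

By (9) and (10), with overwhelming probability

$$\|\tilde e_n\|\le\|\underline\Pi_{n,0}e_0\|+T^{-\beta/3}\qquad\text{for all }n.$$

On this event, induction shows that the floor is never active and $\tilde e=e$. This gives (11) with $\kappa=\min\{\alpha/2,\beta/3,1/4\}$.

**Proof of (12).** Now take $\underline w_k=\max\{w_*,1-C\langle t_k\rangle^{-2\kappa}\}$ with $C$ large. By (11), again $\tilde e=e$ with overwhelming probability.

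In each eigendirection of $A$, the contraction factor of $\tilde e$ lies between those of $\Pi$ and $\underline\Pi$, and $\xi_k$ is conditionally centered. So $\mathbb E\|\tilde e_N\|^2$ lies between the main term of (12) and the same expression with $\underline\Pi$.

Since $\sum_{j\ge k}h_j(1-\underline w_j)\lesssim T^{-2\kappa}(T-t_k)$, we have

$$0\preceq\underline\Pi_{N,k}^2-\Pi_{N,k}^2\lesssim T^{-2\kappa}e^{-(T-t_k)A}.$$

By (9), the two expressions differ by $\lessapprox T^{-2\kappa}U$. ∎

### B.3 Case (b): control of the burn-in

Define $|v|_t=\|(I+tA)^{-\omega}v\|$. Spectral calculus gives

$$|v|_u\lesssim(\langle t\rangle/\langle u\rangle)^\omega|v|_t\quad(u\le t),\qquad |\Pi_{n,k}v|_u\le|v|_{u+t_n-t_k}.\tag{13}$$

For a scalar random variable $g$, Cauchy–Schwarz gives $|\langle v,\mathbb E_x[\zeta g]\rangle|\le\|G^{1/2}v\|\,\|g\|_2$. Using $G\preceq LA^{2\omega}$, (4) and (5), we obtain

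$$|\mathbb E_x[\zeta g]|_t\lesssim\langle t\rangle^{-\omega}\|g\|_2,\qquad |Av|_t\lesssim\langle t\rangle^{-\omega}\|v\|,\qquad |b(e)|_t\lesssim\langle t\rangle^{-\omega}\|e\|^3.\tag{14}$$

The function $(1+t\lambda)^{-2\omega}$ is proportional to $\int_0^\infty z^{2\omega-1}e^{-z-zt\lambda}dz$. Since $\alpha,\nu<2\omega$, this gives

$$|f^*|_t^2\lesssim\langle t\rangle^{-\alpha},\qquad \mathbb E_x|\zeta|_t^2\lesssim\langle t\rangle^{-\nu}.\tag{15}$$

Fix $\kappa$ with $\frac{1-\omega}2<\kappa<\min\{\frac\alpha2,\frac\beta2,\frac13\}$.

**Lemma B.2.** The solution of $\dot e=-m(e)/c_B$, $e(0)=e_0$, satisfies $\|e(t)\|\lesssim\langle t\rangle^{-\kappa}$.

*Proof.* By (6), $\dot e=-\sum_jw_j(e)\,a_j\langle u_j,e\rangle u_j$. The weights satisfy $w_j(e)\asymp1$ and $|w_j(e)-1|\lesssim\|e\|^2$ on bounded sets. In particular $\|e\|$ decreases.

Put $E=\|e\|^2$, $y=\|A^{1/2}e\|$ and $Y(t)=\int_0^ty$. Then $-\dot E\asymp y^2$ and $|\langle v,\dot e\rangle|\lesssim\|A^{1/2}v\|\,y$.

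We first obtain some polynomial decay, adapting an argument for greedy algorithms [10]. For $R\ge2$, the part of $e_0$ on which $A<R^{-2}$ has norm $O(R^{-\alpha})$. Writing $E=\langle e,e-e_0\rangle+\langle e,e_0\rangle$ and splitting $e_0$ there gives

$$E\le Cy\,(Y+R)+CR^{-2\alpha}.$$

While $E\ge2CR^{-2\alpha}$, we have $E\le2Cy(Y+R)$. Hence $\dot E/E\le-c\dot Y/(Y+R)$, and so $E\lesssim(1+Y/R)^{-c}$. This bounds $Y$ above, and then $y$ below, by powers of $R$. Since $-\dot E\gtrsim y^2$, this phase lasts at most $R^{C'}$. Thus $E(t)\lesssim\langle t\rangle^{-c_1}$ for some $c_1>0$.

Next, $|\langle v,\dot e+Ae\rangle|\lesssim E\,y\,\|A^{1/2}v\|$. Duhamel's formula gives

$$y(t)\lesssim\langle t\rangle^{-(1+\alpha)/2}+\int_0^t\langle t-u\rangle^{-1}\langle u\rangle^{-c_1}y(u)\,du.$$

A decay exponent $r$ for $y$ therefore improves to any exponent below $\min\{r+c_1,1,\frac{1+\alpha}2\}$. Starting from $r=0$, finitely many rounds give $y\lesssim\langle t\rangle^{-1/2-\kappa}$. Finally $E(t)\lesssim\int_t^\infty y^2\lesssim\langle t\rangle^{-2\kappa}$. ∎

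**Proof of (11).** Decompose $e_k=e_k^{\rm lin}-\Delta_k$, where

$$e_k^{\rm lin}=\Pi_{k,0}e_0-\sum_{j<k}\eta_j\Pi_{k,j+1}\xi_j,\qquad \Delta_k=\sum_{j<k}\eta_j\Pi_{k,j+1}b(e_j).$$

By (9) and (10), with overwhelming probability $\|e_k^{\rm lin}\|\le C_0\langle t_k\rangle^{-\kappa}$ for all $k$. Enlarge $C_0$ to exceed the constant in Lemma B.2.

Suppose $\|e_j\|\le2C_0\langle t_j\rangle^{-\kappa}$ for all $j<k$. Then (13) and (14) give

$$\|\Delta_k\|\lesssim\sum_{j<k}\eta_j\langle t_k-t_j\rangle^{-\omega}\langle t_j\rangle^{-3\kappa}\lesssim\langle t_k\rangle^{1-\omega-3\kappa}\log(2+t_k).$$

Since $2\kappa>1-\omega$, this is at most $C_0\langle t_k\rangle^{-\kappa}$ once $t_k$ exceeds a constant $t_*$.

On $[0,t_*]$, (10) and Gronwall's inequality keep the iterates within $o(1)$ of the ODE with overwhelming probability. Lemma B.2 then starts the induction. ∎

### B.4 Case (b): a polynomial corrector

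Put $\delta_0=(\omega-\alpha/2)/2$ and $\delta_1=\delta_0(2\kappa+\omega-1)/4$. Both are positive.

**Lemma B.3 (Leakage over one epoch).** Let $k<n\le N$ satisfy $t_k\ge T^{\delta_0}$ and $t_n\le3t_k$. Then

$$
\Big\|\,\Big|\sum_{j=k}^{n-1}\eta_j\Pi_{n,j+1}b(e_j)\Big|_{T-t_n}\Big\|_2\lessapprox T^{-\delta_1}\Big(\big\||e_k|_{T-t_k}\big\|_2+\sqrt U\Big).
$$

*Proof.* Set $\rho=t_k^{-\kappa}T^{\delta_1}$. The choices of $\kappa$ and $\delta_1$ give

$$\rho^2t_k^{1-\omega}\le T^{-2\delta_1},\qquad \eta_{\max}T^{(1-\nu)_+}\lesssim T^{-\beta}\le T^{-2\delta_1}\rho^2.\tag{16}$$

By (11), with overwhelming probability $\|e_j\|\le CT^{-\delta_1}\rho$ for $k\le j\le n$. Fix an integer $J\ge3$ with $\delta_1(J-1)\ge1+\alpha/2$.

**Step 1: norms.** Consider odd polynomial maps $F:\mathcal H\to\mathcal H$ of degree at most $J$. Write $F(e)=\sum_pF_p(e,\dots,e)$ with $F_p$ symmetric and $p$-linear. Let $\|F\|_*=\max_p\rho^{p-1}\|F_p\|$. Let $[F]_t$ be the least constant such that, for all $p$ and all $v_i$,

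$$\rho^{p-1}\|F_p(v_1,\dots,v_p)\|\le[F]_t\sup_{0\le u\le t}\Big(\frac{\langle u\rangle}{\langle t\rangle}\Big)^{\omega}\prod_i|v_i|_u.\tag{17}$$

By (13), this implies

$$\rho^{p-1}\|F_p(v_1,\dots,v_p)\|\lesssim[F]_t\,|v_1|_t\prod_{i\ge2}\|v_i\|.\tag{18}$$

**Step 2: linear propagation.** Define $P_jF(e)=\mathbb E_xF(e-h_jAe-\eta_j\zeta)$. Since $\zeta$ is symmetric, $P_j$ preserves our class of polynomials.

We have $P_j\cdots P_{l-1}F(e)=\mathbb EF(\Pi_{l,j}e+X)$, where $X$ does not depend on $e$. By (10) and (16), $\|X\|_J\lesssim\rho$. Expand multilinearly, use $\|\Pi_{l,j}v\|\le|v|_{t_l-t_j}$, and take $u=t_l-t_j$ in (17). This gives

$$[P_j\cdots P_{l-1}F]_t\lesssim\big(\langle t\rangle/\langle t_l-t_j\rangle\big)^\omega\|F\|_*\qquad(t\ge t_l-t_j).\tag{19}$$

**Step 3: one nonlinear step.** Define

$$W_jF(e)=\mathbb E_x\big[F(e-\eta_j\zeta)\Lambda_e^J\big]-P_jF(e).$$

By the parities of $\zeta$ and $\ell_i$, this is an odd polynomial of degree at most $2J$. We claim that for $t\le T$,

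$$\sup_{\|e\|\le\rho}\|W_jF(e)\|\lesssim\eta_j\rho^3\langle t\rangle^{-\omega}[F]_t.\tag{20}$$

Normalize $[F]_t=1$ and drop the index $j$. Since $\mathbb E_x\Lambda^J_e=1$,

$$
WF(e)=\mathbb E_x\big[(F(e-\eta\zeta)-F(e))(\Lambda^J_e-1)\big]-\mathbb E_x\big[F(e-\eta\zeta-hAe)-F(e-\eta\zeta)\big].
$$

Expand both expectations multilinearly. There are three kinds of terms.

- *First expectation, one copy of $\zeta$.* These terms sum to
$$-h\,DF(e)[Ae]-\eta\,DF(e)\Big[\mathbb E_x\zeta\textstyle\sum_{i=3}^J\ell_i\Big].$$
By (14) and (18), the second part is $O(\eta\rho^3\langle t\rangle^{-\omega})$.

- *First expectation, $i\ge2$ copies of $\zeta$.* By parity, $\Lambda_e^J-1$ may be replaced by the sum $g_i$ of its terms whose degree has the parity of $i$. Thus $\|g_2\|_p\lesssim\rho^2$, and $\|g_i\|_p\lesssim\rho$ in general. By (17), the term is at most
$$C\eta^i\rho^{1-i}\langle t\rangle^{-\omega}\,\mathbb E_x[Y|g_i|],\qquad Y=\sup_{u\le T}\langle u\rangle^\omega|\zeta|_u^2 .$$
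We have $Y\lesssim T$. Summing (15) over dyadic $u$ gives $\mathbb E_xY\lessapprox T^{(1-\nu)_+}$. By (8) and (16), $\eta\,\mathbb E_x[Y|g_i|]$ is $O(\rho^4)$ for $i=2$ and $O(\rho^3)$ for $i\ge3$. Since $\eta\lesssim\rho^2$, each term is $O(\eta\rho^3\langle t\rangle^{-\omega})$.

- *Second expectation.* The terms with one copy of $Ae$ and no $\zeta$ cancel $-h\,DF(e)[Ae]$ above. Every other term with nonzero mean contains $Ae$ together with either another $Ae$ or two copies of $\zeta$. By (14) and (18), it is at most $C\eta\rho\langle t\rangle^{-\omega}(\eta+\eta^2/\rho^2)\lesssim\eta\rho^3\langle t\rangle^{-\omega}$.

This proves (20). By interpolation on lines and polarization, (20) also bounds $\rho^p\|(W_jF)_p\|$ for every $p$, up to a constant. Let $V_jF$ be the part of $W_jF$ of degree at most $J$. Then

$$\|V_jF\|_*\lesssim\eta_j\rho^2\langle t\rangle^{-\omega}[F]_t.\tag{21}$$

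If $\|e_j\|\le CT^{-\delta_1}\rho$, Lemma A.1 gives

$$\mathbb E_jF(e_{j+1})=(P_j+V_j)F(e_j)+O\big(\eta_jT^{-\delta_1J}[F]_t\big).\tag{22}$$

The error has two parts. One is the discarded terms of degree above $J$. The other is $\mathbb E_x[(F(e_j-\eta_j\zeta)-F(e_j))(\Lambda_{e_j}-\Lambda^J_{e_j})]$, which (4) controls.

**Step 4: the corrector.** Let $M=(I+(T-t_n)A)^{-\omega}$. Define $F_n=M$ and $F_j=(P_j+V_j)F_{j+1}$ for $k\le j<n$. Put $R_j=F_j-M\Pi_{n,j}$. Then

$$R_j=\sum_{l=j}^{n-1}P_j\cdots P_{l-1}V_lF_{l+1}.$$

By (19) and (21),

$$[R_j]_{T-t_j}\lesssim\rho^2\sum_{l=j}^{n-1}\eta_l\big(\langle t_l-t_j\rangle^{-\omega}+\langle T-t_{l+1}\rangle^{-\omega}\big)[F_{l+1}]_{T-t_{l+1}}.$$

The epoch has length at most $2t_k$. The coefficients on the right therefore sum to $O(\rho^2t_k^{1-\omega}\log T)=O(T^{-2\delta_1}\log T)$. Also $[M\Pi_{n,j}]_{T-t_j}\le1$ by (13). Backward induction gives

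$$[R_j]_{T-t_j}\le T^{-\delta_1}.\tag{23}$$

**Step 5: telescoping.** Apply (22) to $F_{j+1}$ and subtract the linear part:

$$\eta_jM\Pi_{n,j+1}b(e_j)=\mathbb E_jR_{j+1}(e_{j+1})-R_j(e_j)+O(\eta_jT^{-\delta_1J}).$$

Since $R_n=0$, with overwhelming probability

$$\sum_{j=k}^{n-1}\eta_jM\Pi_{n,j+1}b(e_j)=-R_k(e_k)-\sum_{j=k}^{n-1}d_j+O(T^{1-\delta_1J}),$$

where

$$d_j=\big(R_{j+1}(e_{j+1})-\mathbb E_jR_{j+1}(e_{j+1})\big)\,\mathbf 1\{\|e_j\|\le CT^{-\delta_1}\rho\}$$

are martingale differences. When the iterate is in the indicated ball, (18) and (23) give

$$\|R_k(e_k)\|\lesssim T^{-\delta_1}|e_k|_{T-t_k},\qquad \|R_{j+1}(e_{j+1})-R_{j+1}(e_j)\|\lesssim T^{-\delta_1}\eta_j|\zeta_j|_{T-t_{j+1}}.$$

By (9) and (15), $\sum_j\mathbb E\|d_j\|^2\lessapprox T^{-2\delta_1}U$. The choice of $J$ gives $T^{1-\delta_1J}\le T^{-\delta_1}\sqrt U$. ∎

**Proof of (12).** By (9), (13) and (15), $\big\||e_k^{\rm lin}|_{T-t_k}\big\|_2\lessapprox\sqrt U$ for all $k$. Put $x_k=\big\||\Delta_k|_{T-t_k}\big\|_2$.

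Let $k_0$ be the first index with $t_{k_0}\ge T^{\delta_0}$. By (11) and (14),

$$x_{k_0}\lesssim T^{\delta_0-\omega}\le T^{-\delta_0}\sqrt U.$$

Split $[k_0,N]$ into $O(\log T)$ epochs as in Lemma B.3. On each epoch $[k,n]$, that lemma and (13) give

$$x_n\le x_k+CT^{-\delta_1/2}\big(x_k+\sqrt U\big).$$

Since $\delta_1\le\delta_0$, it follows that $\|\Delta_N\|_2=x_N\lesssim T^{-\delta_1/3}\sqrt U$. The main term of (12) equals $\mathbb E\|e_N^{\rm lin}\|^2$, so (12) follows. ∎

### B.5 Completion of the proof

Spectral calculus gives

$$\|\Pi_{N,0}f^*\|^2=2S(T)+O(\eta_{\max}T^{-\alpha}),$$

$$\operatorname{tr}(\Pi_{N,k+1}^2G)=2K(T-t_k)+O\big(\eta_{\max}\langle T-t_k\rangle^{-\nu}\big).$$

Since $m(e)=\mathbb E_x[\zeta(\Lambda_e-1)]$, Cauchy–Schwarz gives $\|\Pi_{N,k+1}m(e)\|^2\lesssim\|e\|^2\langle T-t_k\rangle^{-\nu}$. For $t_k\ge\sqrt T$, (9) and (11) therefore yield

$$\mathbb E\|\Pi_{N,k+1}\xi_k\|^2=2K(T-t_k)+O\big(T^{-c}\langle T-t_k\rangle^{-\nu}\big).\tag{24}$$

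The indices with $t_k<\sqrt T$ contribute $\lessapprox\eta_{\max}T^{1/2-\nu}$ to the sums in both (2) and (12). Substituting into (12) proves Theorem 1. ∎

## C Data scaling analysis (Proofs of Theorems 3–5)

### C.1 Proof of Theorem 3

Theorem 1 applies for every $\beta>0$, through case (a) or through case (b) with $\omega=1$.

**Lower bound.** We show that $\mathbb E\|\Pi_{N,k+1}\xi_k\|^2\gtrsim\langle T-t_k\rangle^{-\nu}$ for every $k$. For $t_k\ge\sqrt T$, this is (24).

For earlier $k$, note that $\|\Pi_{N,k+1}\zeta\|^2$ is even in $\phi(x)$, and that $\Psi(y)+\Psi(-y)\ge1$. Lemma A.1 and (11) then give $\mathbb E\|\Pi_{N,k+1}\zeta_k\|^2\gtrsim T^{-\nu}$. By (7) or (14), $\|\Pi_{N,k+1}m(e_k)\|^2\lesssim T^{-2}$, which is of lower order.

Hence (12) and Cauchy–Schwarz give

$$\mathbb E[\mathcal E(\theta_N)]\gtrsim U\gtrsim T^{-\alpha}+T^{2-\nu}/D.$$

Minimizing over $T\lesssim D$ gives $D^{-\gamma_{\rm sgn}}$.

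**Upper bound.** Take $\eta_k=\eta(1-k/N)^p$ with $p\ge\nu/(2-\nu)$. Then $T\asymp\eta D$ and $T-t_k\gtrsim T(1-k/N)^{p+1}$. Each summand in $U$ is therefore $O(\eta^2T^{-\nu})$. Whenever (1) holds, the risk is $O(T^{-\alpha}+\eta T^{1-\nu})$.

If $\alpha+1>\nu$, choose $T\asymp D^{1/(\alpha+2-\nu)}$. Then $\eta\asymp T^{-(\alpha+1-\nu)}$, so (1) holds and the two terms balance.

Otherwise $\nu\ge1+\alpha$. Choosing $\eta\asymp T^{-\beta}$ gives risk $O(D^{-\alpha/(1+\beta)})$ for any $\beta>0$. ∎

### C.2 Proof of Theorem 4

Assumption 1 holds because $\|\sum_jz_j\phi_j\|^2\le\|\Gamma\|\operatorname{tr}H$. By Lemma 1, $G\asymp A^2\asymp\mathsf H$. By the min–max principle, the eigenvalues of $A$ are $\asymp j^{-q/2}$. Thus

$$K(t)\asymp\operatorname{tr}(A^2e^{-2tA})\asymp\langle t\rangle^{-(2-2/q)}.$$

The operators $A$ and $\mathsf H$ need not commute, but inversion reverses the operator order. For $t\ge1$ and $s<1$,

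$$\langle f^*,(I+t^2A^2)^{-1}f^*\rangle\asymp\langle f^*,(I+t^2\mathsf H)^{-1}f^*\rangle\asymp\sum_j\frac{j^{-1-sq}}{1+t^2j^{-q}}\asymp t^{-2s}.\tag{25}$$

This gives $S(t)\lesssim t^{-2s}$ and $\|\mathbf 1\{A\le\lambda\}f^*\|^2\lesssim\lambda^{2s}$.

By dyadic summation, the spectrum of $A$ above $R/t$ contributes $O(R^{2s-2}t^{-2s})$ to the left side of (25). For a large fixed $R$, this is less than half of the total. Hence $\|\mathbf 1\{A\le R/t\}f^*\|^2\gtrsim t^{-2s}$, and so $S(t)\gtrsim t^{-2s}$. Theorem 3 now applies. ∎

### C.3 Proof of Theorem 5

The block of size $n$ has covariance $n^{-q}(I+n^{2\psi}\mathbf 1\mathbf 1^\top)$. It has $n-1$ zero-sum modes with eigenvalue $n^{-q}$, and one common mode with eigenvalue $\asymp n^{1+2\psi-q}$.

Only $O(\log(1/\lambda))$ common modes exceed a small $\lambda$, so $\lambda_j\asymp j^{-q}$. Assumption 1 holds because $\sum_nn^{2+2\psi-q}$ converges over dyadic $n$.

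Within a block, the $a_j$ are equal and $\asymp n^{\psi-q/2}$. For $i\ne j$, we have $1-\Gamma_{ij}\asymp n^{-2\psi}$, and hence $1-\frac2\pi\arcsin\Gamma_{ij}\asymp n^{-\psi}$. The operators $\mathsf H$, $A$ and $G$ commute, with the following orders of magnitude.

| Modes | Eigenvalue of $A$ | Trace of $G$ | Target energy |
|---|---|---|---|
| zero-sum | $n^{-q/2-\psi}$ | $n^{1-q-\psi}$ | $n^{-sq}$ |
| common | $\lambda_A=n^{1+\psi-q/2}$ | $\lambda_A^2$ | $O(\lambda_A^{2s})$ |

The common modes add $O(t^{-2s})$ to $S$ and $O(t^{-2})$ to $K$. The zero-sum modes dominate both. Summing them over dyadic $n$ gives two-sided power laws with

$$\alpha=\frac{sq}{q/2+\psi},\qquad \nu=\frac{q+\psi-1}{q/2+\psi}\in(1,2).$$

Theorem 3 gives the stated $\gamma_{\rm sgn}$. The comparison follows from $\gamma_{\rm sgd}=sq/\max\{q,sq+1\}$ and $q/2+\psi<q$. ∎

## D Failure beyond the threshold (Proof of Proposition 2)

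Take $a_1=1$, $a_2=\varepsilon$ and $\Gamma_{12}=\frac12$. Let $f^*$ be a unit top eigenvector of $A$. Uniformly in small $\varepsilon$, we have $S(t)\le e^{-t}$, $G\lesssim A^2$ and $K(t)\lesssim\langle t\rangle^{-2}$.

Let a constant learning rate tend to zero at fixed $T$. Then (2) would force the ODE of Lemma B.2 to satisfy $\|e(T)\|^2\lesssim T^{-\alpha}$, uniformly in $\varepsilon$.

Write $e=p_1\phi_1+p_2\phi_2$ and $z_j=\langle u_j,e\rangle/\tau$. By (6), $\dot p_j=-\mu(z_j)/c_B$. With a suitable sign of $f^*$, the eigenvector equation gives $p(0)\to(1,\frac12)$ as $\varepsilon\to0$.

In the limiting system, $z_2=z_1/2$ and $p_1$ decreases exponentially to zero. Moreover,

$$c_B\frac{d}{dt}\Big(p_2-\frac{p_1}2\Big)=\frac{\mu(z_1)}2-\mu\Big(\frac{z_1}2\Big).$$

For $B\ne2$, $\mu$ is strictly convex or strictly concave on $(0,1)$, so the right side has a strict constant sign. Hence $p_2$ converges to some $p_\infty\ne0$.

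For small $\varepsilon>0$, as long as $p_2$ stays bounded,

$$\tfrac{d}{dt}|\langle u_1,e\rangle|\le-c|\langle u_1,e\rangle|+C\varepsilon^2,\qquad |\dot p_2|\lesssim|\langle u_1,e\rangle|+\varepsilon .$$

So $p_2$ changes by $O(e^{-ct'}+c')$ between time $t'$ and time $T=c'/\varepsilon$. Choose $t'$ large, then $c'$ small, and let $\varepsilon\to0$. We get $|p_2(T)|\ge|p_\infty|/2$, and therefore

$$\|e(T)\|^2\ge\tfrac34\varepsilon^2p_2(T)^2\gtrsim T^{-2}.$$

This contradicts $\alpha>2$. ∎
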